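\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{{\rm tr}\,}

\begin{document}

\title{On the information content of single-time functionals of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how much can be learnt about a $d$-dimensional fractional Brownian motion, sampled at $n$ equally spaced times, from sums whose terms each involve a single position. For any finite family of such sums with values in countable abelian groups, even nonlinear, randomized and adaptively chosen, the Fisher information on the logarithm of the generalized diffusion coefficient $K$ is at most $C(\ln n)^2(1+S)$. Here $S$ is the Shannon entropy of the recorded values, and $C$ depends only on $d$ and the Hurst index $H$. For known $H$ and $\ln K$ in a fixed compact interval, we then determine up to logarithms the smallest relative error on $K$ that can be reached from the unordered set of positions. It is $n^{-\min(1,Hd)/2}$, so that losing the time order changes the exponent exactly when $Hd<1$.
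\end{abstract}

\maketitle

Following a labelled molecule in a cell or in a membrane yields one finite trajectory, whose mean square displacement often grows as $Kt^{2H}$ with $H\neq1/2$ \cite{golding,weber,jeon}. A standard model for such data is fractional Brownian motion (fBm), the self-similar Gaussian process with stationary increments and Hurst index $H$ \cite{mandelbrot}. The generalized diffusion coefficient $K$ is of interest in its own right, since it responds to drugs or to membrane composition in situations where $H$ hardly moves \cite{weber,jeon}.

Estimators of $K$ from $n$ positions are commonly of two kinds. Two-time functionals, such as the time-averaged square displacement, reach a relative error $n^{-1/2}$ for $H<3/4$ \cite{deng}, and second differences extend this rate to all $H$ \cite{istas}. Single-time functionals add up contributions that involve one position each. Boyer, Dean, Mej\'{\i}a-Monasterio and Oshanin showed that a suitably weighted sum of squared positions converges to $K$, for Brownian motion \cite{boyer12} and for fBm \cite{boyer13}, but with a variance of order $1/\ln n$. They pointed to this slowness as a limitation of their estimators. One would like to know whether it comes from using squares, from using only one sum, or from the single-time structure itself. That structure is shared by moments, occupation times, Fourier coefficients, iteratively reweighted fits and the pixel values of a long-exposure image.

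In this paper we prove one inequality that covers all finite-precision records of this kind, for every $H\in(0,1)$ and every dimension $d$. Up to logarithms, each recorded bit supplies at most one unit of Fisher information, however the functionals are chosen and however they are combined afterwards. We use the inequality, together with a matching estimator, to find up to logarithms the best accuracy on $K$, for known $H$, when the positions are grouped into exposures within which their order is lost.

Cram\'er--Rao bounds for ordered Brownian tracks with noise and motion blur are well established \cite{michalet,vestergaard}. For unordered data, it is classical that the spatial quadratic variation of Brownian local time identifies the diffusion coefficient \cite{perkins}, and the information in the histogram of a stationary finite-state process has been computed in a Gaussian approximation \cite{smiga}. Neither approach gives a lower bound for fBm, which is neither stationary nor, for $H\ne1/2$, Markovian. General bounds on Fisher information by Shannon information \cite{barnes} carry a prefactor at least as large as the information in the full data, here of order $n$. The closest tool is the theorem of Hadar, Liu, Polyanskiy and Shayevitz \cite{hadar}: two parties who hold correlated i.i.d.\ samples and exchange $b$ bits cannot estimate the correlation with an error of smaller order than $b^{-1/2}$ (see also \cite{chakrabarti}). Splitting a sum between two parties is also a standard device in the theory of data streams \cite{alon}.

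Our main step is to show that a change of $K$, although it is a change of variance, is a superposition of changes of \emph{correlation} between disjoint sets of times, with a total weight of order $\ln n$. Each of them can then be treated as a two-party problem.

Let $B_t$ be an fBm in $\mathbb{R}^d$ with $B_0=0$. Its coordinates are independent and centred, each with covariance $KG_{ts}$, where
\begin{equation}\label{cov}
G_{ts}=\tfrac12\left(|t|^{2H}+|s|^{2H}-|t-s|^{2H}\right).
\end{equation}
It is sampled at $t=1,\dots,n$, with $n\geq3$, so that $n$ corresponds to the ratio $T/t_0$ of Ref.~\cite{boyer13}. We write $G$ for the $n\times n$ matrix (\ref{cov}) and put $\theta=\ln K$. A \emph{single-time record} is a finite sequence $Y=(Y_1,\dots,Y_M)$ of the form
\begin{equation}\label{record}
Y_j=\sum_{t=1}^n f_j\left(t,B_t;Y_1,\dots,Y_{j-1},U\right).
\end{equation}
Each $f_j$ is an arbitrary measurable function with values in a countable abelian group, for instance the multiples of a fixed rounding unit. The random element $U$ is independent of $B$. It may contain random seeds, localization errors or other processes superposed on $B$. Neither the $f_j$ nor the law of $U$ depends on the parameter being estimated. Some restriction on precision is unavoidable, because one real-valued sum can store the whole trajectory by interleaving digits.

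We denote by $S(Y)$ the Shannon entropy of $Y$, in nats, and by $J_\theta$ and $J_H$ the Fisher information that $(Y,U)$ contains on $\theta$ and on $H$. All three are evaluated at the true parameters.

\medskip\noindent
\textbf{Theorem 1.} \emph{For every $H\in(0,1)$ and $d\geq1$ there is a constant $C$ such that, for all $K>0$, all $n\geq3$ and every single-time record,}
\begin{equation}\label{main}
J_\theta\leq C(\ln n)^2\left[1+S(Y)\right],\qquad J_H\leq C(\ln n)^4\left[1+S(Y)\right].
\end{equation}

Throughout the proof, $c$ and $C$ are positive constants depending only on $H$ and $d$. We first identify fluctuations that can be split off from an fBm. For a smooth real function $u$ whose derivative has compact support, put
\[
\|u\|_H^2=\int|\lambda|^{2H-1}\,|\widehat{u'}(\lambda)|^2\,d\lambda .
\]
This quantity is finite and is unchanged when $u(t)$ is replaced by $\ell^Hu(t/\ell-a)$. If $u$ itself has compact support, it is at most $2\pi\int[u^2+(u'')^2]$, because $|\lambda|^{2H+1}\leq1+\lambda^4$. The spectral representation of fBm and Fourier inversion read
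\[
G_{ts}=\kappa_H\int\frac{(e^{i\lambda t}-1)(e^{-i\lambda s}-1)}{|\lambda|^{1+2H}}\,d\lambda,\qquad
u(t)-u(0)=\frac1{2\pi}\int\widehat{u'}(\lambda)\,\frac{e^{i\lambda t}-1}{i\lambda}\,d\lambda ,
\]
with $\kappa_H>0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{dual}
\Big(\sum_{t=1}^n x_t\,[u(t)-u(0)]\Big)^2\leq C\,\|u\|_H^2\;x^{\top}Gx,\qquad x\in\mathbb{R}^n .
\end{equation}

Fix a smooth function $\psi\geq0$, supported in $[1/4,3/4]$, with $\psi(1/2)=1$. For a time scale $\ell>0$, a shift $a\in[0,2)$ and $j\in\mathbb{Z}$, define $v_j\in\mathbb{R}^n$ by
\begin{equation}\label{bumps}
v_j(t)=\ell^H\left[\psi(t/\ell-a-j)-\psi(-a-j)\right].
\end{equation}
Only finitely many $v_j$ are non-zero. The integer translates of $\psi$ have disjoint supports, so a finite sum $u(t)=\sum_jz_j\ell^H\psi(t/\ell-a-j)$ satisfies $\|u\|_H^2\leq C\sum_jz_j^2$. Taking $z_j=x\cdot v_j$ in Eq.~(\ref{dual}) gives the first of the matrix inequalities
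\begin{equation}\label{frame}
\sum_jv_jv_j^{\top}\preceq C_0\,G,\qquad I\preceq C_0\,G ,
\end{equation}
where $C_0$ depends only on $H$. The second follows from the first, since for $\ell=1$ and $a=1/2$ the vectors $v_0,\dots,v_{n-1}$ form the standard basis.

Next we express $G$ through products of \emph{different} bumps. Let
\[
A_{\ell,a}=\sum_j\left(v_{2j}v_{2j+1}^{\top}+v_{2j+1}v_{2j}^{\top}\right),\qquad
\chi(x)=\int\left[\psi(y+x+1)+\psi(y+x-1)\right]\psi(y)\,dy .
\]
The function $\chi$ is even, non-negative, and supported in $1/2\leq|x|\leq3/2$. Since $a+2j$ runs once over the real line and $\chi(0)=0$,
\[
\int_0^2(A_{\ell,a})_{ts}\,da=\ell^{2H}\left[\chi\Big(\frac{t-s}{\ell}\Big)-\chi\Big(\frac t\ell\Big)-\chi\Big(\frac s\ell\Big)\right].
\]
Define $\beta_H$ by $1/\beta_H=2\int_0^\infty x^{-1-2H}\chi(x)\,dx$. For every integer $k$ with $|k|\leq n$, a change of variables gives $\int_{1/2}^{2n}\ell^{2H-1}\chi(k/\ell)\,d\ell=|k|^{2H}/(2\beta_H)$. Comparing with Eq.~(\ref{cov}), we obtain the exact identity
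\begin{equation}\label{decomp}
G=-\beta_H\int_{1/2}^{2n}\frac{d\ell}{\ell}\int_0^2da\;A_{\ell,a}.
\end{equation}

To control each term we need an infinitesimal form of the inequality of Ref.~\cite{hadar}, which we prove directly. Let $Z$ and $Z'$ be independent standard Gaussian vectors in $\mathbb{R}^\nu$, and let $T$ be a discrete random variable given which they are still independent. Then
\begin{equation}\label{twoparty}
\E\left(\E[Z\cdot Z'\,|\,T]\right)^2\leq2S(T).
\end{equation}
Indeed, assume $S(T)<\infty$, and let $\mu,\mu'$ be the conditional means and $D,D'$ the conditional covariance matrices. The latter are positive definite, as the conditional laws have densities. Conditional independence, and the bound $x\geq1+\ln x$ applied to the eigenvalues of $D^{1/2}D'D^{1/2}$, give
\[
\Var(Z\cdot Z'\,|\,T)=\tr DD'+\mu^{\top}D'\mu+\mu'^{\top}D\mu'\geq\nu+\ln\det DD' .
\]
Gaussian laws maximize the differential entropy $h$ at given covariance, so
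\[
h(Z,Z')-S(T)\leq h(Z,Z'\,|\,T)\leq h(Z,Z')+\tfrac12\,\E\ln\det DD' .
\]
Hence $\E\,\Var(Z\cdot Z'\,|\,T)\geq\nu-2S(T)$. Subtracting this from $\Var(Z\cdot Z')=\nu$ proves Eq.~(\ref{twoparty}).

We now combine these facts, in slightly greater generality for later use. Let $X_1,\dots,X_n\in\mathbb{R}^d$ have independent centred Gaussian coordinate sequences $X^{(1)},\dots,X^{(d)}$, each with a covariance matrix $\Sigma\succeq KG/2$. Let $Y$ be a record (\ref{record}) built from $X$ in place of $B$. The score for a variation of $\Sigma$ in the direction of a symmetric matrix $A$ is
\[
\Lambda_A=\frac12\sum_{i=1}^d\left(X^{(i)\top}\Sigma^{-1}A\Sigma^{-1}X^{(i)}-\tr\Sigma^{-1}A\right).
\]
The score of a statistic is the conditional expectation of the full score. The Fisher information of $(Y,U)$ in the direction $A$ is therefore
\[
N(A)^2=\E\left(\E[\Lambda_A\,|\,Y,U]\right)^2 ,
\]
and $N$ is a seminorm. We claim that, uniformly in $\ell$ and $a$,
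\begin{equation}\label{onescale}
N(KA_{\ell,a})^2\leq C\left[1+S(Y)\right].
\end{equation}

The term $\psi(-a-j)$ in Eq.~(\ref{bumps}) is non-zero for at most one $j$. Write $A_{\ell,a}=A^0+A'$, where $A^0$ is the contribution of the pair containing this index, if there is one. Equation~(\ref{frame}) implies $Kv_j^{\top}\Sigma^{-1}v_j\leq2C_0$ for every $j$, and so
\[
N(KA^0)^2\leq\E\Lambda_{KA^0}^2=\frac d2\,\tr\left[(K\Sigma^{-1}A^0)^2\right]\leq C .
\]
The vectors in the remaining pairs have pairwise disjoint supports. With $\alpha^2=K/(4C_0)$, Eq.~(\ref{frame}) allows us to write
\begin{equation}\label{split}
X_t=W_t+\alpha\sum_j\left[Z_j\,v_{2j}(t)+Z_j'\,v_{2j+1}(t)\right].
\end{equation}
The sum is over the finitely many remaining pairs that are not identically zero, the $Z_j$ and $Z_j'$ are independent standard Gaussian vectors in $\mathbb{R}^d$, and $W$ is an independent Gaussian sequence. Suppose each component of $Z=(Z_j)$ is given a correlation $\rho$ with the corresponding component of $Z'=(Z_j')$. Then $\Sigma$ becomes $\Sigma+\rho\alpha^2A'$, while the score of $(W,Z,Z')$ at $\rho=0$ is $Z\cdot Z'$. Consequently
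\begin{equation}\label{lift}
\alpha^4N(A')^2=\E\left(\E[Z\cdot Z'\,|\,Y,U]\right)^2 .
\end{equation}

Let $E$ be the union of the supports of the vectors $v_{2j}$ in Eq.~(\ref{split}). Split each functional as $Y_j=Y_j^++Y_j^-$, where $Y_j^+$ collects the terms with $t\in E$ and $Y_j^-$ the others. Put $T_j=(Y_i^+,Y_i^-)_{i\leq j}$ and condition on $(W,U)$. The positions at times in $E$ then depend only on $Z$, and the others only on $Z'$. Prescribing the value of $T_j$ fixes the arguments $Y_1,\dots,Y_{j-1}$ in Eq.~(\ref{record}), so it amounts to one set of conditions on $Z$ and another on $Z'$. Thus $Z$ and $Z'$ remain independent given $(T_j,W,U)$, for every $j$. In particular, $Y_j^+$ and $Y_j^-$ are independent given $(T_{j-1},W,U)$.

For independent elements $P,Q$ of a countable abelian group, $S(P)=S(P+Q\,|\,Q)\leq S(P+Q)$. Hence
\[
S(Y_j^+,Y_j^-\,|\,T_{j-1},W,U)\leq2S(Y_j\,|\,T_{j-1},W,U)\leq2S(Y_j\,|\,Y_1,\dots,Y_{j-1}),
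\]
and summing over $j$ gives $S(T_M\,|\,W,U)\leq2S(Y)$. Since $(T_M,W,U)$ determines $(Y,U)$, Jensen's inequality and Eq.~(\ref{twoparty}), applied conditionally on $(W,U)$, bound the right side of Eq.~(\ref{lift}) by $4S(Y)$. This gives $N(KA')^2\leq64C_0^2S(Y)$ and proves Eq.~(\ref{onescale}).

The triangle inequality in Eq.~(\ref{decomp}) now yields
\begin{equation}\label{general}
N(KG)^2\leq C(\ln n)^2\left[1+S(Y)\right]\qquad\text{whenever }\Sigma\succeq KG/2 .
\end{equation}
For $\Sigma=KG$ we have $\partial_\theta\Sigma=KG$, and this is the first bound in Eq.~(\ref{main}). Differentiating Eq.~(\ref{decomp}) with respect to $H$ multiplies the integrand by $2\ln\ell+\partial_H\ln\beta_H=O(\ln n)$, which gives the second. Theorem 1 is proved. \hfill$\square$

\medskip
We turn to what this means for estimation. From now on $H$ is known and $\theta$ lies in a fixed compact interval $\Theta$ of positive length, on which constants may also depend. The \emph{accuracy} $\delta$ of a data set is the infimum of those $x$ for which some estimator, possibly randomized, satisfies $\mathbb{P}_\theta(|\hat\theta-\theta|\leq x)\geq3/4$ for all $\theta\in\Theta$. It measures the best relative error on $K$. For a record, the estimator may use both $Y$ and $U$.

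If such an estimator exists and $3x\leq|\Theta|$, the probability of some event changes by at least $1/2$ between two values of $\theta$ at distance $3x$. On the other hand, by the Cauchy--Schwarz inequality, the derivative of the probability of any event is at most $J_\theta^{1/2}/2$ in absolute value. Therefore
\begin{equation}\label{twopoint}
\delta\geq\tfrac13\min\Big\{|\Theta|,\ \big(\sup\nolimits_\Theta J_\theta\big)^{-1/2}\Big\}.
\end{equation}

\medskip\noindent
\textbf{Corollary.} \emph{For known $H$, $\theta\in\Theta$ and integers $1\leq b\leq n-2$, the best accuracy $\delta_b$ among single-time records taking at most $2^b$ values satisfies}
\begin{equation}\label{bits}
\frac{c}{\sqrt b\,\ln n}\leq\delta_b\leq\frac{C}{\sqrt b}.
\end{equation}

The lower bound follows from Eqs.~(\ref{main}) and (\ref{twopoint}). For the upper bound, let $x_1,x_2,x_3$ be the first coordinates of $B_j$, $-2B_{j+1}$ and $B_{j+2}$. Take independent uniform phases $\omega_1,\omega_2$, set $\omega_3=-\omega_1-\omega_2$, and draw three conditionally independent signs with means $\cos(x_i+\omega_i)$. Their product $Y_j$ is a single-time functional with values in the group $\{\pm1\}$, and $\E[Y_j|B]=\frac14\cos(x_1+x_2+x_3)$. Use fresh randomness for each $j\leq b$. The average of the $Y_j$ has mean $\frac14\exp[-K(4-4^H)/2]$. Its variance is $O(1/b)$, because second differences at lag $k$ have covariance $O(k^{2H-4})$, and $|{\rm Cov}(\cos x,\cos y)|\leq|{\rm Cov}(x,y)|$ for jointly Gaussian $x,y$. Inverting the mean and using Chebyshev's inequality completes the proof. \hfill$\square$

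\medskip
Theorem 1 also applies to ordinary numerical sums. Suppose their terms are rounded to multiples of $n^{-a}$ and their mean absolute values are at most $n^a$ on $\Theta$, for some fixed $a>0$. An integer variable with mean absolute value $m$ has entropy $O(\ln(2+m))$, so each sum has entropy $O(\ln n)$. No estimator based on $M$ such sums then has an error of smaller order than $M^{-1/2}(\ln n)^{-3/2}$. Logarithmic slowness is thus common to all procedures that use a bounded number of them.

The logarithmic factor in the bound on $J_\theta$ cannot be dropped, for the reason behind the estimator of Ref.~\cite{boyer13}. Let $Y$ count the integers $1\leq j\leq\log_2n$ with $|B^{(1)}_{2^j}|>2^{jH}$. Then $S(Y)=O(\ln\ln n)$ and $\partial_\theta\E Y\geq c\ln n$. The correlations of the $B^{(1)}_{2^j}$ decay geometrically, and functions of two jointly Gaussian variables are no more correlated than the variables themselves, so $\Var\,Y=O(\ln n)$. The Cram\'er--Rao inequality gives $J_\theta\geq c\ln n$.

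Our final question concerns data in which the time order is missing. Let $\tau\geq3$ divide $n$, and cut the times $1,\dots,n$ into consecutive frames of length $\tau$. For each frame we observe the exact positions, but only as an unordered set, as in an idealized long exposure. The case $\tau=n$ is the bare cloud of positions. Define
\begin{equation}\label{volume}
V=\frac{n}{\sum_{k=1}^{\tau}k^{-Hd}}\asymp
\begin{cases}
(n/\tau)\,\tau^{Hd},&Hd<1,\\
n/\ln\tau,&Hd=1,\\
n,&Hd>1.
\end{cases}
\end{equation}
The regime $Hd<1$ is that of compact exploration \cite{regnier}. There $V$ is the number of frames times the typical volume spanned by one of them.

\medskip\noindent
\textbf{Theorem 2.} \emph{Let $H\in(0,1)$ be known, $d\geq1$ and $\theta\in\Theta$. For all sufficiently large $n$ and every divisor $\tau\geq3$ of $n$, the accuracy of the unordered frames satisfies}
\begin{equation}\label{cloud}
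c\,V^{-1/2}(\ln n)^{-\kappa}\leq\delta\leq C\,V^{-1/2},
\end{equation}
\emph{where $\kappa=(6+d)/4$ if $Hd<1$, $\kappa=1/2$ if $Hd=1$, and $\kappa=0$ if $Hd>1$. The constants depend only on $H$, $d$ and $\Theta$.}

\medskip
We begin with the lower bound. The ordered trajectory has Fisher information $nd/2$, so Eq.~(\ref{twopoint}) settles the case $Hd\geq1$. For $Hd<1$ we show that the exact frames can be simulated, up to a negligible error, from a single-time record of small entropy.

Put $\sigma^2=\min_\Theta e^\theta/(4C_0)$ and $\Sigma=KG-2\sigma^2I$. By Eq.~(\ref{frame}), $\Sigma\succeq KG/2$, and $\partial_\theta\Sigma=KG$. We may therefore write $B_t=X_t+\sqrt2\,\sigma\zeta_t$, where $X$ is as in Eq.~(\ref{general}) and the $\zeta_t$ are independent standard Gaussian vectors, independent of $X$. We round $X_t$ at random, by a device from lattice cryptography \cite{peikert}. Let $\varphi_\sigma$ be the centred Gaussian density with covariance $\sigma^2I$, and let $\Delta=\sigma/\sqrt{\ln n}$. Independently for each $t$, choose $\tilde X_t=z\in\Delta\mathbb{Z}^d$ with probability proportional to $\varphi_\sigma(z-X_t)$. Given $X_t=x$, the density of $\tilde X_t+\sigma\zeta_t$ at $y$ is
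\[
\varphi_{\sqrt2\sigma}(y-x)\;\frac{\sum_z\varphi_{\sigma/\sqrt2}\big(z-(x+y)/2\big)}{\sum_z\varphi_\sigma(z-x)} .
\]
By Poisson summation, both sums equal $\Delta^{-d}[1+O(n^{-\pi^2})]$, uniformly in $x$ and $y$. The laws of $(\tilde X_t+\sigma\zeta_t)_{t\leq n}$ and $(B_t)_{t\leq n}$ are thus within $O(n^{-8})$ in total variation.

Let $Y_j$ be the histogram of the $\tilde X_t$ in frame $j$. It is a single-time functional of $X$, with values in the countable group of finitely supported integer functions on $\Delta\mathbb{Z}^d$. Giving each point of each histogram an independent displacement of density $\varphi_\sigma$ reproduces the unordered frames up to $O(n^{-8})$, without knowledge of $\theta$.

To bound the entropy, let $L_j=\Delta^{-1}\max_t|\tilde X_t-\tilde X_{j\tau}|_\infty$, the maximum being over frame $j$. Self-similarity and stationarity of the increments give $\E\max_t|B_t-B_{j\tau}|^d\leq C\tau^{Hd}$. Since $\Delta\leq\sigma$, every moment of $\tilde X_t-B_t$ is bounded uniformly in $n$, and
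\[
\E\max_t|\tilde X_t-B_t|^d\leq\Big(\sum_t\E|\tilde X_t-B_t|^{d/H}\Big)^{H}\leq C\tau^H .
\]
Hence $\E(2L_j+1)^d\leq C\tau^{Hd}(\ln n)^{d/2}$. The histogram $Y_j$ is determined by $\tilde X_{j\tau}$ and $L_j$, which have entropy $O(\ln n)$, together with $(2L_j+1)^d$ counts between $0$ and $\tau$. Summing over the frames,
\[
S(Y)\leq C\,(n/\tau)\,\tau^{Hd}(\ln n)^{1+d/2}\leq CV(\ln n)^{1+d/2}.
\]
By Eq.~(\ref{general}), this record has Fisher information at most $CV(\ln n)^{3+d/2}$. The argument leading to Eq.~(\ref{twopoint}), with $1/2$ replaced by $1/2-O(n^{-8})$, gives the lower bound in Eq.~(\ref{cloud}).

For the upper bound we use the distances between points of the same frame. Let $\mathcal{P}$ be the set of pairs $t<t'$ lying in a common frame. For a bounded real radial function $\phi$, supported in a fixed annulus away from the origin, put
\begin{equation}\label{pairs}
g(x)=\int\phi(\xi)\,e^{i\xi\cdot x}\,d\xi,\qquad F_\phi=\frac1n\sum_{(t,t')\in\mathcal{P}}g(B_{t'}-B_t).
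\end{equation}
Since $g$ is even, $F_\phi$ does not depend on the order within frames. It is a smoothed self-intersection local time, and we analyse its variance in the manner usual for such quantities \cite{hu}. For $H$ close to $1$, the long memory of the increments produces extra terms, which we cancel by the choice of $\phi$.

Take $K=1$, fix an integer $R\geq2$ with $4R(1-H)>1$, and set
\[
a_r(p)=\int\phi(\xi)\,|\xi|^{2r}e^{-|\xi|^2p^{2H}/2}\,d\xi .
\]
With constants that depend on $\phi$ only through $\sup|\phi|$ and the annulus, we shall prove that
\begin{equation}\label{var1}
\Var\,F_\phi\leq\frac CV+\frac Cn\sum_{k=1}^nk^{-4(1-H)},
\end{equation}
and that
\begin{equation}\label{var2}
\Var\,F_\phi\leq\frac CV\qquad\text{if}\quad\sum_{p=1}^{\tau-1}\Big(1-\frac p\tau\Big)p^{2r}a_r(p)=0\quad\text{for }1\leq r<R .
\end{equation}

Consider two pairs $(t,t+p)$ and $(s,s+q)$ in $\mathcal{P}$, where by symmetry $t\leq s$. Let $\gamma$ be the covariance of the first coordinates of the two increments. The corresponding terms of Eq.~(\ref{pairs}) have covariance $\Gamma(\gamma)-\Gamma(0)$, where
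\[
\Gamma(x)=\iint\phi(\xi)\phi(\eta)\,e^{-Q_x/2}\,d\xi\,d\eta,\qquad Q_x=p^{2H}|\xi|^2+q^{2H}|\eta|^2+2x\,\xi\cdot\eta .
\]
We use local nondeterminism \cite{berman} in the following form. For sampling times $t_0\leq t_1\leq t_2\leq t_3$ and vectors $z_i\in\mathbb{R}^d$,
\begin{equation}\label{lnd}
\Var\sum_{i=1}^3z_i\cdot(B_{t_i}-B_{t_{i-1}})\geq c\sum_{i=1}^3|z_i|^2(t_i-t_{i-1})^{2H}.
\end{equation}
This follows from Eq.~(\ref{dual}), applied to each coordinate and each $i$ with $t_i>t_{i-1}$: take for $u$ a rescaled smooth step that rises by $(t_i-t_{i-1})^H$ across $[t_{i-1},t_i]$. Below, $e_{pq}$ stands for a bound of the form $C\exp[-c(p^{2H}+q^{2H})]$, into which polynomial factors in $p$ and $q$ can be absorbed.

Suppose first that the intervals overlap, $s<t+p$. Their four ordered endpoints have successive gaps $k_1\geq0$, $1\leq k_2<\tau$ and $k_3\geq0$. The quantity $Q_\gamma$ is the variance in Eq.~(\ref{lnd}) with $z_1=\xi$, $z_2=\xi+\eta$ and $z_3\in\{\xi,\eta\}$. Integrating over the annuli gives
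\[
|\Gamma(\gamma)|\leq C\,k_2^{-Hd}\exp\left[-c\,(k_1^{2H}+k_3^{2H})\right].
\]
The sum over $t,k_1,k_2,k_3$ is $O(n^2/V)$. Also $|\Gamma(0)|\leq e_{pq}$, and there are at most $p$ choices of $s$, so these terms sum to $O(n)$. Note that $n\leq n^2/V$.

Suppose next that $k=s-t\geq p$. By Eq.~(\ref{lnd}) with $z_2=0$, we have $Q_x\geq c(p^{2H}+q^{2H})$ on the annuli for $x=\gamma$. The same holds for $x=0$, and hence for all intermediate $x$. In particular, the terms with $k<2(p+q)$ sum to $O(n)$. For $k\geq2(p+q)$,
\begin{equation}\label{gamma}
\gamma=H(2H-1)\int_0^p\!dx\int_0^q\!dy\,(k+y-x)^{2H-2}=H(2H-1)\,pq\,k^{2H-2}\Big[1+O\Big(\frac{p+q}{k}\Big)\Big].
\end{equation}
As $\Gamma$ is even, $|\Gamma(\gamma)-\Gamma(0)|\leq\gamma^2e_{pq}$, which proves Eq.~(\ref{var1}). Since $\phi$ is radial, Taylor's formula gives more precisely
\[
\Gamma(\gamma)-\Gamma(0)=\sum_{r=1}^{R-1}b_r\,a_r(p)\,a_r(q)\,\gamma^{2r}+O(\gamma^{2R}e_{pq}),
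\]
where $b_r$ depends only on $r$ and $d$. The remainder sums to $O(n)$ by the choice of $R$. So do the corrections coming from the bracket in Eq.~(\ref{gamma}), which are bounded by $k^{-1-4(1-H)}e_{pq}$. Extending the leading terms to all $k\geq1$ costs another $O(n)$. What is left is a fixed linear combination of the sums
\begin{equation}\label{left}
\sum_{1\leq t<s\leq n}\frac{m_r(t)\,m_r(s)}{(s-t)^{4r(1-H)}},\qquad m_r(t)=\sum_{p:\,(t,t+p)\in\mathcal{P}}p^{2r}a_r(p).
\end{equation}

Write $x_p=p^{2r}a_r(p)$ and $\bar m=\sum_{p<\tau}x_p$, and note that $\sum_pp|x_p|\leq C$. The condition in Eq.~(\ref{var2}) says that $m_r$ sums to zero over each frame. It also gives $\tau\bar m=\sum_{p<\tau}px_p=O(1)$. Over one frame $\sum_t|m_r(t)-\bar m|\leq\sum_pp|x_p|$, and hence $\sum_t|m_r(t)|\leq C$. The sums of $m_r$ over arbitrary intervals are therefore uniformly bounded. By Abel summation, the sum over $s$ in Eq.~(\ref{left}) is $O(1)$ for each $t$. The whole expression is $O(n)$, which proves Eq.~(\ref{var2}).

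We must choose $\phi$ to meet these conditions while remaining sensitive to $K$. For $3\leq\tau\leq\infty$ and $1\leq r<R$, let
\begin{align*}
w_0(\xi)&=\tfrac12|\xi|^2\sum_{1\leq p<\tau}(1-p/\tau)\,p^{2H}e^{-|\xi|^2p^{2H}/2},\\
w_r(\xi)&=|\xi|^{2r}\sum_{1\leq p<\tau}(1-p/\tau)\,p^{2r}e^{-|\xi|^2p^{2H}/2}.
\end{align*}
These functions are linearly independent on $1<|\xi|<2$. Indeed, a relation $\sum_rc_rw_r=0$ extends by analyticity to all $x=|\xi|^2>0$. Letting $x\to\infty$ shows that the polynomial $\frac12c_0p^{2H}x+\sum_{r\geq1}c_rp^{2r}x^r$ vanishes identically for $p=1$, and then for $p=2$. The first fact gives $c_1=-c_0/2$ and $c_r=0$ for $r\geq2$. The second gives $c_0(4^H-4)=0$, so all coefficients vanish.

Fix a smooth radial $\phi_0\geq0$ that is positive exactly on $1<|\xi|<2$. The Gram matrices $(\int\phi_0w_rw_{r'})$ are invertible for every $\tau$ and have an invertible limit as $\tau\to\infty$, so their inverses are uniformly bounded. There is thus a function $\phi_1$, equal to $\phi_0$ times a linear combination of the $w_r$, such that
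\begin{equation}\label{choice}
\int\phi_1w_0=1,\qquad\int\phi_1w_r=0\quad(1\leq r<R).
\end{equation}
It is bounded uniformly in $\tau$, as is each of its derivatives, and it satisfies the condition in Eq.~(\ref{var2}).

Now return to general $\theta\in\Theta$. For $i=0,1$, let $\Psi_i(\vartheta)$ be the statistic $F_{\phi_i}$ computed from the rescaled positions $e^{-\vartheta/2}B_t$. The law of the process $v\mapsto\Psi_i(\theta+v)$ does not depend on $\theta$, and its mean is the known function
\[
\mu_i(v)=\sum_{p=1}^{\tau-1}\Big(1-\frac p\tau\Big)\int\phi_i(\xi)\exp\left(-e^{-v}|\xi|^2p^{2H}/2\right)d\xi .
\]
For $v$ in a bounded interval, this process and its first two derivatives are statistics (\ref{pairs}) at $K=1$, with profiles $\partial_v^{\,j}[e^{dv/2}\phi_i(e^{v/2}\xi)]$, $j=0,1,2$. By Eq.~(\ref{var1}) their variances tend to zero as $n\to\infty$, uniformly in $v$ and $\tau$. The inequality $\sup f^2\leq C\int[f^2+(f')^2]$ then shows that $\Psi_i(\theta+v)-\mu_i(v)$ and its derivative tend to zero in probability, uniformly on bounded intervals.

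On such intervals $\mu_0'\geq c>0$, from the term $p=1$ alone. The smallest minimizer $\tilde\theta$ of $|\Psi_0(\vartheta)-\mu_0(0)|$ over $\Theta$ is therefore consistent, uniformly in $\theta$ and $\tau$. By Eq.~(\ref{choice}), $\mu_1'(0)=1$. Since $\mu_1''$ is uniformly bounded near zero, there is $v_0>0$, independent of $\tau$, such that $\mu_1'\geq3/4$ on $[-2v_0,2v_0]$. We define $\hat\theta$ as the smallest minimizer of $|\Psi_1(\vartheta)-\mu_1(0)|$ over $|\vartheta-\tilde\theta|\leq v_0$. With probability tending to one, $|\tilde\theta-\theta|\leq v_0$ and $\Psi_1'\geq1/2$ on $[\theta-2v_0,\theta+2v_0]$. On that event
\[
\tfrac12|\hat\theta-\theta|\leq|\Psi_1(\hat\theta)-\Psi_1(\theta)|\leq2\,|\Psi_1(\theta)-\mu_1(0)| .
\]
The last difference has mean zero and, by Eq.~(\ref{var2}), variance at most $C/V$. Chebyshev's inequality gives the upper bound in Eq.~(\ref{cloud}), and Theorem 2 is proved. \hfill$\square$

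\medskip
In conclusion, the slow convergence found in Ref.~\cite{boyer13} reflects a general constraint on finite-precision single-time functionals of fBm. Nonlinearity, randomization and iteration can gain at most logarithmic factors, and a polynomial rate requires polynomially many recorded bits. The unordered cloud of positions does supply such a rate. For known $H$ and bounded $\ln K$, its optimal relative error is $n^{-\min(1,Hd)/2}$ up to logarithms. For planar subdiffusion, for example, this is $n^{-H}$, against $n^{-1/2}$ for the ordered track. We have not determined the exact logarithmic factors: the best factor in the bound on $J_\theta$ lies between $\ln n/\ln\ln n$ and $(\ln n)^2$, and Eq.~(\ref{cloud}) has a logarithmic gap for $Hd\leq1$. The lower bounds remain valid when independent measurement errors are added, whereas our estimators have been analysed only for exact positions.

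\end{document}
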